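\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{Sylvester equations with separated coefficients:\\ Best approximations with a low rank residual}
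\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADI iteration for a Sylvester equation $AX-XB=FG^*$, like the equivalent Runge-Kutta methods, only produces approximations whose residual has at most the rank $r$ of the right-hand side. This paper studies when that restriction costs no accuracy. Let $A$ and $B$ have disjoint spectra and be separated by a circle or a line, in a sense which includes disjoint fields of values as well as Hermitian or unitary pairs with interlacing eigenvalues. We prove that for every $k$ some best rank $k$ approximation of $X$ in the spectral norm has a residual of rank at most $r$. In particular, every Toeplitz or Hankel matrix has a best rank $k$ approximation whose error has displacement rank at most two. For $r=1$, disjoint fields of values and $k<\rank X$, exactly one choice of shifts lets $k$ ADI steps attain the error $\sigma_{k+1}(X)$, and we determine it from the singular vectors. For normal coefficients separation is also necessary, and without it ADI is not optimal up to any universal constant.
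\end{abstract}

\section{Introduction}
Large Sylvester equations
\begin{equation}\label{eq:sylv}
AX-XB=FG^*
\end{equation}
with $A\in\CC^{n\times n}$, $B\in\CC^{m\times m}$, $F\in\CC^{n\times r}$ and $G\in\CC^{m\times r}$ are usually solved by computing an approximation $Y$ of low rank, see the survey \cite{Sim16}. We assume throughout that $A$ and $B$ have no common eigenvalue, so that the solution $X$ exists and is unique. The choice $B=-A^*$ gives the Lyapunov equation. In the spectral norm the smallest error of a matrix of rank at most $k$ is the singular value $\sigma_{k+1}(X)$. Any such matrix with this error will be called a \emph{best rank $k$ approximation}. The truncated singular value decomposition is one of them, but in general there are many others.

The alternating directions implicit (ADI) iteration \cite{PR55,BLT09} produces approximations of a very special kind, as the residual $FG^*-(AY-YB)$ always has rank at most $r$ \cite{BK14}. Bertram and Fa\ss bender \cite{BF19} made this property their starting point. They applied Runge-Kutta methods to a system of differential equations, selected the methods which preserve the rank of the residual, and showed that these are equivalent to ADI. This leaves the question of how much accuracy is given up by insisting on the invariant. A considerable loss might be expected. The matrices of rank $k$ depend on $k(n+m-k)$ parameters, whereas for $r=1$ the $k$th ADI iterate depends on only $2k$ shifts.

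We briefly review the related work. The ADI error is the standard tool for bounding the singular values of $X$ from above. This goes back to Penzl \cite{Pen00}, and Beckermann and Townsend \cite{BT17} gave general bounds in terms of Zolotarev numbers. For non-normal coefficients see also \cite{BES15,CKS23}, and for a recent extension of the iteration see \cite{BW26}. These estimates do not bound the ADI error in terms of $\sigma_{k+1}(X)$. Flagg and Gugercin \cite{FG13} observed numerically that certain shifts come close to the best error. For symmetric equations Benner and Breiten \cite{BB14} related such shifts to local optimality in an energy norm.

In the theory of structured matrices the rank of $AX-XB$ is called the displacement rank of $X$ \cite{KS95}. A residual of rank at most $r$ thus means that the error $X-Y$ inherits the displacement structure of $X$. For diagonal $A$ and $B$ Gaussian elimination has this property \cite{GKO95}, but its error bounds lose factors which grow with $k$, see \cite{GT01,GW26}.

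The closest earlier results are the theorem of Adamjan, Arov and Krein on Hankel operators \cite{AAK71} and its extension to generalized Hankel operators by Treil and Volberg \cite{TV94}. The work of Fisher and Micchelli on optimal sampling \cite{FM84} is of a similar nature. For a Lyapunov equation with dissipative $A$ and a semidefinite right-hand side, $X$ is up to sign the Gramian of a single generalized Hankel operator. The optimality of ADI can then be deduced from \cite{AAK71,TV94}, and we claim no novelty for that case. For a Sylvester equation, and even for a Lyapunov equation with an indefinite right-hand side, $X$ is a product of two different operators of this kind, and those theorems do not apply.

In this paper the question is decided by a geometric condition. We call $A$ and $B$ \emph{separated} if a M\"obius transformation maps them to matrices whose fields of values lie in the closed left and the closed right half-plane, respectively. Our results are the following.
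\begin{enumerate}
\item If $A$ and $B$ are separated, then for all $r$ and $k$ some best rank $k$ approximation of $X$ has a residual of rank at most $r$ (Theorem~\ref{thm:main}). Neither normality nor a gap between the two fields of values is needed. This also covers Toeplitz and Hankel matrices (Corollary~\ref{cor:stein}).
\item If the fields of values are disjoint, then at most $k$ tangential ADI steps, each of rank one, give errors arbitrarily close to $\sigma_{k+1}(X)$ (Theorem~\ref{thm:threshold}). If moreover $r=1$, then
\begin{equation}\label{eq:minformula}
\sigma_{k+1}(X)=\min_{\rho}\|\rho(A)\,X\,(1/\rho)(B)\|,
\end{equation}
where $\rho$ ranges over the rational functions of degree at most $k$ for which the expression is defined. So the inequality on which the Zolotarev bounds rest is an equality. For $k<\rank X$ the optimal shifts are unique (Theorem~\ref{thm:shifts}).
\item For normal $A$ and $B$ the conclusion of the first item holds if and only if they are separated (Theorem~\ref{thm:iff}). For general normal coefficients ADI is not optimal up to a universal constant, even if the number of steps may be any function of $k$ (Theorem~\ref{thm:stagnation}).
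\end{enumerate}
Our construction uses the solution $X$. It shows what ADI can achieve, but it is not a cheap strategy for choosing shifts.

Section~\ref{sec:prelim} collects the notation, the ADI iteration and the notion of separation. Section~\ref{sec:separated} treats separated coefficients. There we describe steps which preserve the rank of the residual, show that they can remove singular values one by one, and derive the best approximations and the optimal shifts. Normal coefficients which are not separated are the subject of Section~\ref{sec:converse}. Section~\ref{sec:conclusion} names the questions which remain open.

\section{Preliminaries}\label{sec:prelim}
We write $\cD(X)=AX-XB$, so that the residual of $Y$ is $\cD(X-Y)$. The open right and left half-planes are $\CC_+$ and $\CC_-$, the spectral norm is $\|\cdot\|$, and $\He A=(A+A^*)/2$. The symbols $\prec$ and $\preceq$ refer to the order of Hermitian matrices. Singular values are ordered decreasingly and continued by zeros. A \emph{singular pair} of $X$ for $\sigma>0$ consists of unit vectors $u,v$ with $Xv=\sigma u$ and $X^*u=\sigma v$. For $r=1$ we write $F=f$ and $G=g$. Zeros and eigenvalues are counted with multiplicity.

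Two classical facts on inertia will be used. The first is the inertia theorem \cite{OS62}. If $P=P^*$ and $PS+S^*P\succ0$, then $P$ is nonsingular, $S$ has no eigenvalue on the imaginary axis, and $S$ has as many eigenvalues in $\CC_+$ as $P$ has positive eigenvalues. The second is that the inertia of a Hermitian block matrix is the sum of the inertias of a nonsingular diagonal block and of its Schur complement.

We also need the following standard property of best approximations.
\begin{lem}\label{lem:forced}
Let $u,v$ be a singular pair of $X$ for $\sigma>0$, and let exactly $k$ singular values exceed $\sigma$. Then every best rank $k$ approximation $Y$ satisfies $Yv=0$ and $Y^*u=0$. Thus $u,v$ is a singular pair of $X-Y$ for $\sigma=\|X-Y\|$.
\end{lem}
\begin{proof}
The span of $v$ and the $k$ leading right singular vectors contains a unit vector $w$ with $Yw=0$. Then $\|Xw\|\le\|X-Y\|=\sigma$, which forces $w$ to be a multiple of $v$. The same argument applies to the adjoints.
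\end{proof}

\subsection{The ADI method}\label{sec:adi}
Let $\alpha\notin\spec(A)$ and $\beta\notin\spec(B)$ be distinct shifts, and let $\hat\ell,\breve\ell\in\CC^r$ be directions with $\breve\ell^*\hat\ell\ne0$. A \emph{tangential ADI step}, cf.\ \cite{WPL13} for the Lyapunov case, adds the rank one matrix
\begin{equation}\label{eq:tangential}
Y=\frac{\alpha-\beta}{\breve\ell^*\hat\ell}\,(A-\alpha I)^{-1}F\hat\ell\,\breve\ell^*G^*(B-\beta I)^{-1}
\end{equation}
to the approximation, which is initially zero. The residual again has factors with $r$ columns, see \eqref{eq:residual} below, and they replace $F$ and $G$ in the next step.

For $r=1$ the directions cancel and \eqref{eq:tangential} is the usual ADI step. For $\alpha\beta\neq0$ it is the $1$-stage Runge-Kutta step of \cite{BF19} with $\hat\mu=1/\alpha$ and $\breve\mu=-1/\overline\beta$. The identity
\[
(A-\alpha I)X(B-\beta I)-(A-\beta I)X(B-\alpha I)=(\alpha-\beta)\cD(X)
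\]
shows that the error after $k$ steps is
\begin{equation}\label{eq:Erho}
E_\rho=\rho(A)\,X\,(1/\rho)(B)\qquad\text{with}\qquad\rho(z)=\prod_{j=1}^k\frac{z-\beta_j}{z-\alpha_j}.
\end{equation}
We use the symbol $E_\rho$ for every $\rho$ in the set $\cR_k$ of rational functions $p/q$ with coprime polynomials of degree at most $k$ for which $q(A)$ and $p(B)$ are nonsingular. A constant factor in $\rho$ does not change $E_\rho$. Writing $q(x)p(y)-p(x)q(y)=(x-y)\sum_{i,j=0}^{k-1}b_{ij}x^iy^j$, we obtain for $r=1$
\begin{equation}\label{eq:bezout}
X-E_\rho=\sum_{i,j=0}^{k-1}b_{ij}\,q(A)^{-1}A^if\,g^*B^jp(B)^{-1},\qquad
\cD(E_\rho)=\rho(A)f\,g^*(1/\rho)(B).
\end{equation}
In particular $\rank(X-E_\rho)\le k$, and so $\|E_\rho\|\ge\sigma_{k+1}(X)$.

\subsection{Separation by a circle}\label{sec:sep}
The matrices $A$ and $B$ are \emph{separated} if there is a M\"obius transformation $\omega(z)=(\gamma_1z+\gamma_2)/(\gamma_3z+\gamma_4)$, finite on both spectra, with
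\[
\He\omega(A)\preceq0\preceq\He\omega(B).
\]
Such a transformation changes no displacement rank, because
\begin{equation}\label{eq:moebius}
\omega(A)X-X\omega(B)=(\gamma_1\gamma_4-\gamma_2\gamma_3)(\gamma_3A+\gamma_4I)^{-1}\cD(X)(\gamma_3B+\gamma_4I)^{-1}.
\end{equation}

If the fields of values of $A$ and $B$ are disjoint, then by their convexity an affine $\omega$ leads to
\begin{equation}\label{eq:strict}
\He A\prec0\prec\He B.
\end{equation}
An affine map does not change the ADI iterates if it is also applied to the shifts. Results on ADI under \eqref{eq:strict} therefore cover all pairs with disjoint fields of values.

Separation is more general. Any two Hermitian matrices are separated, by $\omega(z)=\imath z$. If $\|A-cI\|\le t\le\sigma_m(B-cI)$ for some $c\in\CC$ and $t>0$, then $\omega(z)=(z-c-\gamma)/(z-c+\gamma)$ with a suitable $\gamma$ of modulus $t$ shows that $A$ and $B$ are separated. This includes any two unitary matrices. Two normal matrices are separated if and only if some circle or line has $\spec(A)$ on one closed side and $\spec(B)$ on the other closed side.

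\section{Separated coefficients}\label{sec:separated}
We put $C=-B^*$, so that \eqref{eq:sylv} takes the symmetric form $AX+XC^*=FG^*$.

\subsection{Steps which preserve the rank of the residual}\label{sec:steps}
Consider $V\in\CC^{n\times s}$, $W\in\CC^{m\times s}$, $L,M\in\CC^{r\times s}$ and $S,T,N\in\CC^{s\times s}$ with
\begin{equation}\label{eq:step}
AV-VS=FL,\qquad CW-WT=GM,\qquad NS+T^*N+M^*L=0.
\end{equation}
If $N$ is nonsingular, we set $Y=VN^{-1}W^*$. The three equations give
\[
\cD(Y)=FLN^{-1}W^*+VN^{-1}M^*G^*-VN^{-1}M^*LN^{-1}W^*,
\]
and hence
\begin{equation}\label{eq:residual}
\cD(X-Y)=(F-VN^{-1}M^*)(G^*-LN^{-1}W^*).
\end{equation}
So the residual has rank at most $r$. The same formula updates the generators of a Schur complement \cite{GKO95,KS95}.

For $r=1$ and $-L=M=[1,\dots,1]$, the first two equations in \eqref{eq:step} are the stage equations of the $s$-stage Runge-Kutta methods in \cite{BF19}, where $S$ and $T$ are the inverse transposes of the two Butcher matrices. The third equation then corresponds to the condition on the tableaus found there. For $s=1$, $S=\alpha$, $T=-\overline\beta$, $L=\hat\ell$ and $M=\breve\ell$ we have $N=\breve\ell^*\hat\ell/(\beta-\alpha)$ and recover \eqref{eq:tangential}.

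Next we determine the effect of a step on the singular values. Fix a threshold $\tau>0$ which is not a singular value of $X$, and let $k$ singular values exceed $\tau$. The matrix
\[
H(X)=\begin{bmatrix}\tau I_n&X\\X^*&\tau I_m\end{bmatrix}
\]
has the eigenvalues $\tau\pm\sigma_j(X)$ for $j\le\min(n,m)$, and all further eigenvalues equal $\tau$. It is therefore nonsingular with exactly $k$ negative eigenvalues. We define
\begin{equation}\label{eq:Delta}
P=H(X)^{-1},\qquad\cV=\diag(V,W),\qquad\cN=\begin{bmatrix}0&N^*\\N&0\end{bmatrix},\qquad\Delta=\cN-\cV^*P\cV.
\end{equation}

\begin{lem}\label{lem:count}
Let $\Delta\succ0$. If $N$ is nonsingular, then $\tau$ is not a singular value of $X-Y$, and exactly $k-s$ singular values of $X-Y$ exceed $\tau$. If $s=k$, then $N$ is nonsingular.
\end{lem}
\begin{proof}
The Schur complement of $H(X)$ in
\[
\Omega=\begin{bmatrix}H(X)&\cV\\\cV^*&\cN\end{bmatrix}
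\]
is $\Delta$. Thus $\Omega$ is nonsingular with $k$ negative eigenvalues. If $N$ is nonsingular, then $\cN$ is nonsingular with $s$ negative eigenvalues, and its Schur complement is $H(X)-\cV\cN^{-1}\cV^*=H(X-Y)$. This matrix is then nonsingular with $k-s$ negative eigenvalues, which is the first claim.

The quadratic form of $\cN$ vanishes on $\ker N\oplus\CC^s$. Hence the form of $\Omega$ vanishes on a subspace of dimension $s+\dim\ker N$. Such a subspace meets the positive spectral subspace of $\Omega$ only in zero, so its dimension is at most $k$. For $s=k$ this gives $\ker N=\{0\}$.
\end{proof}

\subsection{Steps which remove singular values}\label{sec:remove}
Now assume \eqref{eq:strict}. We look for a solution of \eqref{eq:step} with $\Delta\succ0$. The use of a threshold and of an inertia count follows Glover's treatment of Hankel norm approximation \cite{Glo84}, see also \cite{vdV96} for unstructured matrices. The additional difficulty here is that $\cV$ must be block diagonal, whereas $P$ couples the two blocks. It is resolved by the two matrices $K_1\in\CC^{r\times n}$ and $K_2\in\CC^{r\times m}$ given by
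\begin{equation}\label{eq:K}
[K_1,\ K_2]=[F^*,\ G^*]\,P.
\end{equation}
We put $A_\tau=A-FK_1$ and $C_\tau=C-GK_2$, as well as
\[
\cA=\diag(A,C),\quad\cF=\diag(F,G),\quad\cK=\diag(K_1,K_2),\quad
J=\begin{bmatrix}0&I_r\\I_r&0\end{bmatrix}
\]
and $\cA_\tau=\cA-\cF\cK=\diag(A_\tau,C_\tau)$.

\begin{lem}\label{lem:key}
Let \eqref{eq:strict} hold. Then $A_\tau$ and $C_\tau$ each have exactly $k$ eigenvalues in $\CC_+$. Let $V$ and $W$ have full column rank $s$ and satisfy $A_\tau V=VS$ and $C_\tau W=WT$, where the spectra of $S$ and $T$ lie in $\CC_+$. Then \eqref{eq:step} holds with $L=K_1V$, $M=K_2W$ and a unique $N$, and $\Delta\succ0$.
\end{lem}
\begin{proof}
The Sylvester equation and its adjoint give
\[
\cA H(X)+H(X)\cA^*=-D+\cF J\cF^*,\qquad D=-\tau(\cA+\cA^*)\succ0.
\]
We multiply by $P$ on both sides and complete the square. With $\Xi=J\cK-\cF^*P$ this yields
\begin{align*}
Q&:=-P\cA_\tau-\cA_\tau^*P-\cK^*J\cK\\
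&\phantom{:}=PDP-P\cF J\cF^*P+P\cF\cK+\cK^*\cF^*P-\cK^*J\cK=PDP-\Xi^*J\Xi.
\end{align*}
Definition \eqref{eq:K} says that $[I_r,\ I_r]\,\Xi=0$. So the two block rows of $\Xi$ are $\Xi_1$ and $-\Xi_1$ for some matrix $\Xi_1$, and
\begin{equation}\label{eq:Q}
Q=PDP+2\,\Xi_1^*\Xi_1\succ0.
\end{equation}

The diagonal blocks of $\cK^*J\cK$ are zero. The first diagonal block of \eqref{eq:Q} therefore reads
\[
(-P_{11})A_\tau+A_\tau^*(-P_{11})\succ0,\qquad-P_{11}=\tau(XX^*-\tau^2I)^{-1}.
\]
As $-P_{11}$ has $k$ positive eigenvalues, $A_\tau$ has $k$ eigenvalues in $\CC_+$ by the inertia theorem. The second diagonal block, with $-P_{22}=\tau(X^*X-\tau^2I)^{-1}$, gives the same for $C_\tau$.

The first two equations of \eqref{eq:step} hold by the choice of $L$ and $M$. The third has a unique solution $N$, since $S$ and $-T^*$ have no common eigenvalue. With $\cS=\diag(S,T)$ we have $\cA_\tau\cV=\cV\cS$, and the third equation becomes $\cN\cS+\cS^*\cN=-\cV^*\cK^*J\cK\cV$. Consequently
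\[
\Delta\cS+\cS^*\Delta=\cV^*Q\cV\succ0.
\]
All eigenvalues of $\cS$ lie in $\CC_+$, so the inertia theorem gives $\Delta\succ0$.
\end{proof}

The choice $s=k$ is stated as Algorithm~\ref{alg:threshold}. The choice $s=1$ leads to the ADI iteration.

\begin{algorithm}[ht]
\caption{Approximation of minimal rank with a residual of rank at most $r$}\label{alg:threshold}
\begin{algorithmic}[1]
\Input $A,B$ with \eqref{eq:strict}, $F$, $G$, the solution $X$, and $\tau>0$ which is not a singular value of $X$
\Output $Y$ of minimal rank with $\|X-Y\|<\tau$
\State compute $K_1$ and $K_2$ from \eqref{eq:K}
\State find a basis $V$ of the spectral subspace of $A_\tau$ for $\CC_+$, and $S$ with $A_\tau V=VS$
\State find a basis $W$ of the spectral subspace of $C_\tau$ for $\CC_+$, and $T$ with $C_\tau W=WT$
\State solve $NS+T^*N+(K_2W)^*K_1V=0$ for $N$
\State $Y=VN^{-1}W^*$ \quad(with $Y=0$ if the bases are empty)
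\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:threshold}
Let \eqref{eq:strict} hold. Suppose that $\tau>0$ is not a singular value of $X$ and that exactly $k$ singular values exceed $\tau$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:threshold} returns a matrix $Y$ of rank $k$ with $\|X-Y\|<\tau$ and $\rank\cD(X-Y)\le r$.
\item[(b)] There are $k$ tangential ADI steps with shifts $\alpha_j\in\CC_+$ and $\beta_j\in\CC_-$ after which the error has norm less than $\tau$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:key} and~\ref{lem:count} with $s=k$ and from \eqref{eq:residual}.

For (b) let $k\ge1$. We apply Lemma~\ref{lem:key} with $s=1$ to an eigenvector $V$ of $A_\tau$ for an eigenvalue $\alpha\in\CC_+$ and an eigenvector $W$ of $C_\tau$ for an eigenvalue $-\overline\beta\in\CC_+$. The spectra of $A$ and $C$ lie in $\CC_-$. With $\hat\ell=K_1V$ and $\breve\ell=K_2W$ we thus have
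\[
V=(A-\alpha I)^{-1}F\hat\ell,\qquad W=(C+\overline\beta I)^{-1}G\breve\ell,\qquad N=\breve\ell^*\hat\ell/(\beta-\alpha).
\]
In particular $\breve\ell\ne0$. If $\hat\ell$ is changed slightly and $V$ and $N$ are recomputed from these formulas, then \eqref{eq:step} and $\Delta\succ0$ remain true. So we may assume $N\ne0$. By Lemma~\ref{lem:count} the error after this step has $k-1$ singular values above $\tau$ and none equal to $\tau$. By \eqref{eq:residual} it solves an equation of the form \eqref{eq:sylv} with the same $A$, $B$ and $r$. Induction on $k$ completes the proof.
\end{proof}

\subsection{Best approximations}\label{sec:best}
A passage to the limit removes both the threshold and the strict inequalities. This gives our main result.

\begin{thm}\label{thm:main}
Let $A$ and $B$ be separated and have disjoint spectra, and let $X$ solve \eqref{eq:sylv}. For every $k\ge0$ there is a matrix $Y$ with
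\[
\rank Y\le k,\qquad\|X-Y\|=\sigma_{k+1}(X),\qquad\rank\big(FG^*-(AY-YB)\big)\le r.
\]
If $\He A\preceq0\preceq\He B$, then the following also holds.
\begin{enumerate}
\item[(a)] For real $A$, $B$, $F$ and $G$, the matrix $Y$ can be chosen real.
\item[(b)] Let $B=-A^*$ and $G=F\Sigma$ with $\Sigma=\diag(\pm1,\dots,\pm1)$. Then $Y$ can be chosen Hermitian, with a residual which has no more positive and no more negative eigenvalues than $\Sigma$.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:moebius} we may assume $\He A\preceq0\preceq\He B$. For $\varepsilon>0$ let $X_\varepsilon$ solve \eqref{eq:sylv} with the coefficients $A-\varepsilon I$ and $B+\varepsilon I$, which satisfy \eqref{eq:strict}. Since $\cD$ is invertible, $X_\varepsilon\to X$ as $\varepsilon\to0$. Choose $\tau$ strictly between $\sigma_{k+1}(X_\varepsilon)$ and $\sigma_{k+1}(X_\varepsilon)+\varepsilon$ and different from all singular values of $X_\varepsilon$. Theorem~\ref{thm:threshold}(a) provides $Y_\varepsilon$ with
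\[
\rank Y_\varepsilon\le k,\quad\|X_\varepsilon-Y_\varepsilon\|<\sigma_{k+1}(X_\varepsilon)+\varepsilon,\quad
\rank\big(\cD(X_\varepsilon-Y_\varepsilon)-2\varepsilon(X_\varepsilon-Y_\varepsilon)\big)\le r.
\]
The matrices $Y_\varepsilon$ stay bounded as $\varepsilon\to0$. Let $Y$ be a limit point. Upper bounds on ranks persist in the limit, and $\|X-Y\|\le\sigma_{k+1}(X)$. As $\rank Y\le k$, equality holds.

For real data the bases in Algorithm~\ref{alg:threshold} can be taken real, which proves (a). In case (b) we have $C=A$, and $X_\varepsilon$ is Hermitian. With $R=(\tau^2I-X_\varepsilon^2)^{-1}$, equation \eqref{eq:K} gives
\[
K_1=(\tau F^*-\Sigma F^*X_\varepsilon)R,\qquad K_2=(\tau\Sigma F^*-F^*X_\varepsilon)R=\Sigma K_1.
\]
Thus $C_\tau=A_\tau$, and we can take $W=V$ and $T=S$. Then $M=\Sigma L$, so $N$ and $Y_\varepsilon$ are Hermitian. The residual \eqref{eq:residual} equals $\widetilde F\Sigma\widetilde F^*$ with $\widetilde F=F-VN^{-1}L^*\Sigma$. The numbers of its positive and negative eigenvalues cannot increase in the limit.
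\end{proof}

For stable $A$ with $\He A\preceq0$, part (b) applies for instance to the time dependent Gramian of \cite{BF19}, which solves a Lyapunov equation with the indefinite right-hand side $h(t)h(t)^*-bb^*$. Since no gap between the coefficients is needed, we can also treat displacement operators of Stein type.

\begin{cor}\label{cor:stein}
Let $A_1$ and $B_1$ be square matrices of norm at most one such that $X\mapsto X-A_1XB_1$ is invertible. Then for every $k$ every $X$ has a best rank $k$ approximation whose error $E$ satisfies
\[
\rank(E-A_1EB_1)\le\rank(X-A_1XB_1).
\]
\end{cor}
\begin{proof}
After replacing $A_1$ and $B_1$ by $\gamma A_1$ and $\overline\gamma B_1$ with $|\gamma|=1$, we may assume that neither has the eigenvalue $-1$. The matrices $A=(A_1+I)^{-1}(A_1-I)$ and $B=(I-B_1)(I+B_1)^{-1}$ satisfy $\He A\preceq0\preceq\He B$ and
\[
(A_1+I)\,\cD(X)\,(I+B_1)=-2(X-A_1XB_1).
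\]
So $\cD$ is invertible, and Theorem~\ref{thm:main} applies.
\end{proof}

Let $U$ be the nilpotent down-shift. For an $n\times n$ Toeplitz matrix $X-UXU^*$ has rank at most two, and for a Hankel matrix the same holds for $X-UXU$. Both therefore have a best rank $k$ approximation whose error has displacement rank at most two. The approximation need not be Toeplitz or Hankel. Its displacement rank is at most four, so it is determined by $O(n)$ numbers for every $k$. In the same way displacement rank one is preserved for Vandermonde matrices with nodes in the closed unit disk, and for Cauchy matrices whose nodes all lie on one line or circle, in any order.

\subsection{The optimal shifts for $r=1$}\label{sec:shifts}
Let $r=1$. From $fg^*=X(zI-B)-(zI-A)X$ we obtain
\begin{equation}\label{eq:resolvent}
(zI-A)^{-1}f\,g^*(zI-B)^{-1}=(zI-A)^{-1}X-X(zI-B)^{-1}.
\end{equation}
With a singular pair $u,v$ of $X$ for $\sigma>0$ we associate the rational functions
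\begin{equation}\label{eq:phipsi}
\phi(z)=u^*(zI-A)^{-1}f,\qquad\psi(z)=g^*(zI-B)^{-1}v.
\end{equation}
By \eqref{eq:resolvent} they satisfy
\begin{equation}\label{eq:theta}
\phi\psi=\sigma\theta,\qquad\theta(z)=u^*(zI-A)^{-1}u-v^*(zI-B)^{-1}v.
\end{equation}
These identities do not require separation. Under \eqref{eq:strict} the zeros of $\phi$ and $\psi$ play the role which the zeros of the Schmidt vectors have in \cite{AAK71}.

\begin{thm}\label{thm:shifts}
Let $r=1$ and let \eqref{eq:strict} hold. Then the nonzero singular values of $X$ are simple, and
\[
\min_{\rho\in\cR_k}\|E_\rho\|=\sigma_{k+1}(X)\qquad\text{for all }k\ge0.
\]
Let $k<\rank X$, and let $u,v$ be a singular pair for $\sigma_{k+1}(X)$. Then $\phi$ has exactly $k$ zeros $\alpha_1,\dots,\alpha_k$ in $\CC_+$, and $\psi$ has exactly $k$ zeros $\beta_1,\dots,\beta_k$ in $\CC_-$. The function $\rho$ in \eqref{eq:Erho} with these shifts is, up to a constant factor, the only minimizer.
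\end{thm}
\begin{proof}
\emph{Step 1: Simplicity.} Let $u,v$ be any singular pair for some $\sigma>0$. For $z$ on the imaginary axis, $\He(zI-A)^{-1}\succ0$ and $\He(zI-B)^{-1}\prec0$. So $\Real\theta(z)>0$, and neither $\phi$ nor $\psi$ vanishes there. Moreover
\begin{equation}\label{eq:nonzero}
(u^*f)(g^*v)=u^*\cD(X)v=\sigma(u^*Au-v^*Bv)\ne0.
\end{equation}
If $\sigma$ were multiple, we could choose $u$ orthogonal to $f$. Hence $\sigma$ is simple.

\emph{Step 2: The largest singular value.} We show that for $\sigma=\|X\|$ the function $\psi$ has no zero in $\CC_-$ and $\phi$ has no zero in $\CC_+$. Suppose that $\psi(z)=0$ with $z\in\CC_-$. Put $w=(zI-B)^{-1}v$ and $x=Xw/\sigma$. Then $\|x\|\le\|w\|$ and $u^*x=v^*w$. From $g^*w=0$ we get $AXw=XBw$, and so $(zI-A)x=Xv/\sigma=u$. Now \eqref{eq:strict} gives the contradiction
\[
\Real(u^*x)>\Real(z)\|x\|^2\ge\Real(z)\|w\|^2>\Real(v^*w).
\]
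The claim on $\phi$ follows by applying this to $X^*$, which solves $(-B^*)X^*-X^*(-A^*)=gf^*$.

\emph{Step 3: Existence of a minimizer.} Let $\tau$ decrease to $\sigma_{k+1}(X)$. By Theorem~\ref{thm:threshold}(b) there are $\rho_\tau=p_\tau/q_\tau\in\cR_k$ with $\|E_{\rho_\tau}\|<\tau$, where $q_\tau$ has no zero in $\CC_-$ and $p_\tau$ has no zero in $\CC_+$. We scale both polynomials so that their coefficient vectors have norm one and pass to a convergent subsequence. The limits are nonzero, and by Hurwitz's theorem they have no zeros in $\CC_-$ and in $\CC_+$, respectively. Since $\spec(A)\subset\CC_-$ and $\spec(B)\subset\CC_+$, the errors converge to $E_{\rho_0}$ for some $\rho_0\in\cR_k$ without poles in $\CC_-$ and without zeros in $\CC_+$. In view of \eqref{eq:bezout}, $\|E_{\rho_0}\|=\sigma_{k+1}(X)$.

\emph{Step 4: Identification.} Let $k<\rank X$, let $u,v$ belong to $\sigma_{k+1}(X)$, and let $\rho=p/q\in\cR_k$ be any minimizer. By Step 1 the best approximation $Y=X-E_\rho$ has rank exactly $k$. Due to \eqref{eq:bezout} its range is the whole space $\{q(A)^{-1}\pi(A)f:\deg\pi<k\}$, where $\pi$ runs through the polynomials. Lemma~\ref{lem:forced} gives
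\begin{equation}\label{eq:orth}
u^*q(A)^{-1}\pi(A)f=0\qquad\text{whenever }\deg\pi<k.
\end{equation}
It follows that $\deg q=k$, as otherwise $\pi=q$ would contradict \eqref{eq:nonzero}. For fixed $z$ with $q(z)\ne0$ the function $x\mapsto(\rho(z)-\rho(x))/(z-x)$ has the form $\pi/q$ with $\deg\pi<k$. Thus \eqref{eq:orth} implies
\[
\widetilde\phi(z):=u^*(zI-A)^{-1}\rho(A)f=\frac{p(z)}{q(z)}\,\phi(z).
\]
The left-hand side is holomorphic at the zeros of $q$, and $p$ and $q$ are coprime. So the $k$ zeros of $q$ are zeros of $\phi$. For $\rho=\rho_0$ they lie in $\CC_+$ by Steps 1 and 3. Hence $\phi$ has at least $k$ zeros in $\CC_+$.

On the other hand, by Lemma~\ref{lem:forced} and \eqref{eq:bezout}, $\widetilde\phi$ is the function \eqref{eq:phipsi} of the matrix $E_\rho$ for its largest singular value. By Step 2 it has no zero in $\CC_+$. So for every minimizer all zeros of $\phi$ in $\CC_+$ are zeros of $q$. There are thus exactly $k$ of them, and they determine $q$ up to a factor. The same argument with the rows of $Y$ and the function $\widetilde\psi=\psi/\rho$ determines $p$.
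\end{proof}

The optimal Runge-Kutta parameters $\hat\mu_j=1/\alpha_j$ and $\breve\mu_j=-1/\overline{\beta_j}$ lie in $\CC_+$. For real data $u$ and $v$ can be taken real. Both sets of optimal shifts are then closed under conjugation, and the optimal iterate is real.

Theorem~\ref{thm:shifts} also yields lower bounds on singular values. Let $r=1$, let $A=\diag(a_i)$ and $B=\diag(b_j)$ satisfy \eqref{eq:strict}, and let $Z_k=\inf_{\rho\in\cR_k}\max_{i,j}|\rho(a_i)\,(1/\rho)(b_j)|$ be the Zolotarev number of the two spectra. The entries of $E_\rho$ are $\rho(a_i)x_{ij}(1/\rho)(b_j)$, so that
\[
Z_k\min_{i,j}|x_{ij}|\le\sigma_{k+1}(X)\le Z_k\|X\|.
\]
The upper bound is that of \cite{BT17}. If $X$ has no zero entry, it is thus sharp up to a factor which does not depend on $k$.

\section{Normal coefficients which are not separated}\label{sec:converse}
In this section $A$ and $B$ are normal. We say that they have \emph{property (P)} if for all $f$, $g$ and $k$ the solution of $AX-XB=fg^*$ has a best rank $k$ approximation with a residual of rank at most one.

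\subsection{Separation is necessary}
We first translate (P) into a condition on the eigenvalues. Let $x_1,\dots,x_s$ be distinct, with $n_0\ge1$ of them in $\spec(A)$ and the other $m_0\ge1$ in $\spec(B)$. Real weights $c_j$ are called \emph{admissible} if $c_j>0$ for $x_j\in\spec(A)$ and $c_j<0$ for $x_j\in\spec(B)$. Consider admissible weights with
\begin{equation}\label{eq:weights}
\sum_jc_j=0,\qquad\sum_jc_jx_j\ne0,
\end{equation}
and put
\[
\theta(z)=\sum_j\frac{c_j}{z-x_j},\qquad\eta(z)=\sum_j\frac{c_j}{|z-x_j|^2}.
\]
By \eqref{eq:weights} the numerator of $\theta$ has degree $s-2$ and leading coefficient $\sum_jc_jx_j$. So $\theta$ has $s-2$ zeros, all different from the $x_j$.

\begin{lem}\label{lem:obstruction}
If normal matrices $A$ and $B$ have property (P), then the zeros of $\theta$ can be divided into $n_0-1$ zeros with $\eta\ge0$ and $m_0-1$ zeros with $\eta\le0$.
\end{lem}
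\begin{proof}
Property (P) passes to the restrictions of $A$ and $B$ to reducing subspaces. To see this, extend $f$ and $g$ by zero, which extends $X$ by zero, and compress the resulting best approximation. Compression increases neither its rank, nor the error, nor the rank of the residual. We may thus assume that $A=\diag(a_i)$ and $B=\diag(b_j)$ have exactly the simple eigenvalues $x_1,\dots,x_s$.

Scale the weights so that the positive ones have sum one. The square roots of their moduli form unit vectors $u\in\mathbb R^{n_0}$ and $v\in\mathbb R^{m_0}$ with positive entries, and $\theta$ is the function in \eqref{eq:theta}. By distributing the zeros of $\theta$ in any way, we can write $\theta=\phi\psi$, where $\phi$ and $\psi$ have the denominators $\prod_i(z-a_i)$ and $\prod_j(z-b_j)$ and numerators of degrees $n_0-1$ and $m_0-1$. Their partial fractions determine vectors $f$ and $g$ with \eqref{eq:phipsi}. Comparing residues in $\theta=\phi\psi$ gives
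\[
f_i\,\psi(a_i)=u_i,\qquad\overline{g_j}\,\phi(b_j)=-v_j.
\]
For the solution $X=[f_i\overline{g_j}/(a_i-b_j)]$ these equations say that $Xv=u$ and $X^*u=v$.

Let $k$ be the number of singular values of $X$ above one. By (P) and Lemma~\ref{lem:forced} there is a matrix $E$ with $\|E\|=1$, $Ev=u$, $E^*u=v$ and $\cD(E)=\widetilde f\,\widetilde g^*$. Applying \eqref{eq:theta} to $E$, we obtain a second factorization $\theta=\widetilde\phi\widetilde\psi$ with the same denominators. Its numerators have degrees at most $n_0-1$ and $m_0-1$, and hence exactly these degrees. Now we use \eqref{eq:resolvent} for $E$. At a zero $z$ of $\widetilde\psi$ it gives $(zI-A)^{-1}u=E(zI-B)^{-1}v$, and taking norms shows $\eta(z)\le0$. At a zero of $\widetilde\phi$ it gives $u^*(zI-A)^{-1}E=v^*(zI-B)^{-1}$, so that $\eta(z)\ge0$.
\end{proof}

It remains to find weights which violate this condition. As in Kirchberger's separation theorem, a few eigenvalues suffice.

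\begin{thm}\label{thm:iff}
For normal matrices $A$ and $B$ with disjoint spectra the following are equivalent.
\begin{enumerate}
\item[(a)] Some circle or line has $\spec(A)$ on one closed side and $\spec(B)$ on the other.
\item[(b)] For every $k$, every $X$ has a best rank $k$ approximation $Y$ with $\rank\cD(X-Y)\le\rank\cD(X)$.
\item[(c)] Property (P) holds.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, (a) implies (b), and clearly (b) implies (c). Suppose that (c) holds and (a) fails.

Let $\lambda(x)=(1,\Real x,\Imag x,|x|^2)\in\mathbb R^4$. Circles and lines are zero sets of linear functions of $\lambda(x)$. As (a) fails, no such function is positive on $\spec(A)$ and negative on $\spec(B)$. So zero lies in the convex hull of the vectors $\lambda(a)$, $a\in\spec(A)$, and $-\lambda(b)$, $b\in\spec(B)$. This gives distinct eigenvalues $x_j$ and admissible weights $d_j$ with
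\begin{equation}\label{eq:relation}
\sum_{j=1}^sd_j\lambda(x_j)=0.
\end{equation}
Take $s$ minimal. Then the $\lambda(x_j)$ span a space of dimension $s-1$, since a second relation could be used to remove a point without changing any sign. In particular $s\le5$. Both signs occur among the $d_j$, because $\sum_jd_j=0$. Each occurs at least twice, because \eqref{eq:relation} implies $\sum_jd_j|x_j-x_i|^2=0$ for every $i$. So either $s=4$ and the points lie on a circle or line, or $s=5$ and they do not.

\emph{The case $s=4$.} By \eqref{eq:moebius} we may apply a M\"obius transformation which is finite on both spectra. Relation \eqref{eq:relation} then persists with the weights $d_j|\gamma_3x_j+\gamma_4|^2$. We can thus assume that $x_1,\dots,x_4$ are real. The real line does not satisfy (a) with either choice of sides. Hence there are two further eigenvalues $x_5$ and $x_6$ such that $e_5\Imag x_5>0>e_6\Imag x_6$ for admissible weights $e_5,e_6$. Choose a nonreal $\zeta$ with $\zeta,\overline\zeta\notin\{x_5,x_6\}$ so close to $x_5$ that
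\[
\frac{|\zeta-x_5|}{|\zeta-x_6|}<\frac{|\overline\zeta-x_5|}{|\overline\zeta-x_6|}.
\]
Then the ratio of $e_5$ and $e_6$ can be adjusted such that
\[
\kappa(z)=\frac{e_5\Imag x_5}{|z-x_5|^2}+\frac{e_6\Imag x_6}{|z-x_6|^2}
\qquad\text{satisfies}\qquad\kappa(\zeta)>0>\kappa(\overline\zeta).
\]

Put $c_j=d_j|x_j-\zeta|^2$ for $j\le4$. By \eqref{eq:relation} these four weights have sum zero, and $\sum_{j\le4}c_j/(z-x_j)$ vanishes at $\zeta$ and $\overline\zeta$. Its numerator is therefore a nonzero multiple of $(z-\zeta)(z-\overline\zeta)$, which shows $\sum_{j\le4}c_jx_j\ne0$. Now add the weights $c_5=te_5$ and $c_6=te_6$, and subtract $t(e_5+e_6)$ from $c_1$. For small $t>0$ the six weights are admissible and satisfy \eqref{eq:weights}. As $t\to0$, the four zeros of $\theta$ tend to $\zeta$, $\overline\zeta$, $x_5$ and $x_6$. At each zero the equation $\Imag\theta(z)=0$ reads
\[
\eta(z)\Imag z=t\,\kappa(z).
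\]
For small $t$ it follows that $\eta$ has the sign of $e_5$ at the zero near $x_5$ and the sign of $e_6$ at the zero near $x_6$. At the other two zeros $\eta$ has one and the same sign, namely that of $\Imag\zeta$. But exactly two of $c_1,\dots,c_4$ are positive, so Lemma~\ref{lem:obstruction} requires opposite signs at these two zeros. This is a contradiction.

\emph{The case $s=5$.} The conclusion of Lemma~\ref{lem:obstruction} is symmetric in $A$ and $B$. So let the points be $a_1,a_2,a_3\in\spec(A)$, with weights $d_1,d_2,d_3$, and $b_1,b_2\in\spec(B)$. Put $\mu_i=d_i|a_i-b_1|^2$ and scale \eqref{eq:relation} so that $\sum_i\mu_i=1$. We use the variable $w=(z-b_1)/(z-b_2)$ and denote its value at $a_i$ by $w_i$. Relation \eqref{eq:relation} gives
\begin{equation}\label{eq:mean}
\sum_{i=1}^3\frac{\mu_i}{w_i}=\sum_{j=1}^5d_j\,\overline{(x_j-b_1)}\,(x_j-b_2)=0.
\end{equation}
The five points are not on a circle or line, so the $w_i$ are not on a line through the origin. Hence $|\sum_i\mu_iw_i^{-2}|<\sum_i\mu_i|w_i|^{-2}$. By continuity there is a $\delta>0$ with
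\begin{equation}\label{eq:delta}
\Big|\sum_i\frac{\mu_i}{w_i(w-w_i)}\Big|<\sum_i\frac{\mu_i}{|w-w_i|^2}\qquad\text{for }|w|\le\delta.
\end{equation}

We attach the weights $\mu_i$ to $a_i$, $-t$ to $b_1$ and $t-1$ to $b_2$, where $0<t<(1+\max_i|w_i|/\delta)^{-2}$. They are admissible and satisfy \eqref{eq:weights} for all but at most one $t$, which we avoid. Since $(z-b_2)/(z-x)=1+(1-w)/(w-w(x))$ for $x\ne b_2$, and since the weights have sum zero,
\begin{align*}
(z-b_2)\,\theta(z)&=(1-w)\Big(\sum_i\frac{\mu_i}{w-w_i}-\frac tw\Big),\\
|z-b_2|^2\eta(z)&=2\Real\big((z-b_2)\theta(z)\big)+|1-w|^2\Big(\sum_i\frac{\mu_i}{|w-w_i|^2}-\frac t{|w|^2}\Big).
\end{align*}
Let $z$ be a zero of $\theta$. As $w\ne1$, the number $\eta(z)$ has the sign of the last bracket. For $|w|>\delta$ this bracket is positive by the choice of $t$. For $|w|\le\delta$ it is positive by \eqref{eq:delta}, because the first equation and \eqref{eq:mean} give
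\[
\frac t{w^2}=\frac1w\sum_i\mu_i\Big(\frac1{w-w_i}+\frac1{w_i}\Big)=\sum_i\frac{\mu_i}{w_i(w-w_i)}.
\]
Thus $\eta>0$ at all zeros of $\theta$. This contradicts Lemma~\ref{lem:obstruction}, since $m_0-1=1$.
\end{proof}

\subsection{No optimality up to a constant}
Theorem~\ref{thm:iff} does not say how large the loss can be. For spectra which are interleaved in a planar region it is unbounded.

Let $1/h$ be a positive integer. We divide the open unit square $\cQ\subset\CC$ into squares $\cQ_j$ with side length $h$ and centres $b_j$, and we put $a_j=b_j+h/4$. Let $A=\diag(a_i)$, $B=\diag(b_j)$ and $f=g=(h,\dots,h)^*$. The solution of \eqref{eq:sylv} is the Cauchy matrix $X_h=[h^2/(a_i-b_j)]$.

\begin{thm}\label{thm:stagnation}
For these equations
\[
\lim_{k\to\infty}\,\lim_{h\to0}\sigma_{k+1}(X_h)=0,\qquad\text{but}\qquad
\liminf_{h\to0}\,\inf_{\rho\in\cR_K}\|E_\rho\|\ge\sqrt2\quad\text{for every }K.
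\]
Hence there are no constant $c$ and no function $K(k)$ such that $\inf_{\rho\in\cR_{K(k)}}\|E_\rho\|\le c\,\sigma_{k+1}(X)$ holds for all $k$ and all equations with normal coefficients and $r=1$.
\end{thm}
\begin{proof}
We identify the $j$th unit vector with the normalized indicator function of $\cQ_j$, and we extend matrices by zero to operators on $L^2(\cQ)$. Then $X_h$ is the integral operator whose kernel equals $1/(a_i-b_j)$ on $\cQ_i\times\cQ_j$. On this set $|x-y|\le|a_i-b_j|+2h\le9|a_i-b_j|$, so the kernel is bounded by $9/|x-y|$. By Schur's test the part with $|x-y|<\delta$ has norm $O(\delta)$, uniformly in $h$, and the same holds for the kernel $1/(x-y)$. On $|x-y|\ge\delta$ the kernels converge uniformly to $1/(x-y)$. Thus $X_h$ converges in norm to the operator $X_0$ with this kernel. As a limit of operators of finite rank $X_0$ is compact, which proves the first claim.

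Let $\chi\ne0$ be real and smooth with compact support in $\cQ$, and let $\xi=\partial\chi/\partial\overline z$. The Cauchy-Pompeiu formula gives $X_0\xi=\pi\chi$. Integration by parts gives $\int_\cQ R\,\xi=0$ for every $R$ which is holomorphic in $\cQ$.

Choose a sequence $h\to0$ and functions $\rho_h\in\cR_K$ along which $\|E_{\rho_h}\|$ tends to the lower limit in question. This limit is finite, so the operators $Y_h=X_h-E_{\rho_h}$ are bounded. Let $R_h\in L^2(\cQ)$ be defined by $\int\chi\,Y_hy=\int R_h\,y$ for all $y\in L^2(\cQ)$. The functions $R_h$ are bounded in $L^2(\cQ)$. By \eqref{eq:bezout}, $R_h$ has the value $s_h(b_j)/p_h(b_j)$ on $\cQ_j$, with polynomials $s_h$ and $p_h$ of degree at most $K$. We scale their joint coefficient vector to norm one and pass to a subsequence with limit $(s,p)\ne(0,0)$. If $p$ were zero, then $|R_h|\to\infty$ almost everywhere, contrary to Fatou's lemma. So $R_h$ tends to $R=s/p$ almost everywhere. By boundedness $R\in L^2(\cQ)$, and the convergence is also weak.

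A rational function in $L^2(\cQ)$ has no pole in $\cQ$. Therefore $\int\chi\,Y_h\xi\to\int R\,\xi=0$, and $\int\chi\,E_{\rho_h}\xi\to\pi\|\chi\|^2$. Since $\|\xi\|=\|\nabla\chi\|/2$, we arrive at
\[
\lim\|E_{\rho_h}\|\ge2\pi\,\|\chi\|/\|\nabla\chi\|.
\]
The supremum of the right-hand side is $\sqrt2$, because the smallest Dirichlet eigenvalue of the unit square is $2\pi^2$.
\end{proof}

The proof only uses that the rows of the approximation lie in a rational Krylov space of bounded dimension generated by $B$ and $g$. The lower bound therefore also holds for projection methods onto such spaces, whatever their poles are.

\section{Conclusion}\label{sec:conclusion}
We have examined the price of the invariant on which the quadrature framework of \cite{BF19} is built. For separated coefficients with disjoint spectra there is no loss in the spectral norm, as some best approximation of each rank has a residual of at most the initial rank. For disjoint fields of values and a right-hand side of rank one, ADI attains the best error, and for $k<\rank X$ the optimal shifts are the zeros of two functions formed from the $(k+1)$st singular vectors. Among normal coefficients, separation by a circle or a line is necessary and sufficient for the absence of any loss.

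We have not proved that separation is necessary for non-normal coefficients. It also remains open whether the optimal shifts and directions can be approximated at a cost comparable to that of the iteration itself.

\end{document}
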